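\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{assumption}{ASSUMPTION}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\wn}{\mathrm{wn}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Round-off error and white noise leave the same information, up to constants, in Gaussian long memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare a Gaussian vector rounded to a fixed uniform grid with the same vector observed in Gaussian white noise of known variance. We consider laws with bounded means, covariance rows bounded in some $\ell^q$ with $q<\infty$, and interpolation errors bounded away from zero. For any two such laws we prove that the Hellinger distances after rounding and after adding noise agree up to constants that do not depend on the dimension. Stationarity is not required, and fractional Gaussian noise is covered for every Hurst exponent $H\in(0,1)$. For stationary Gaussian processes with polynomially decaying autocovariance we then construct, from the rounded sample and a priori bounds on the process, one correction that recovers any quadratic statistic of the latent sample with an error of the order that white noise would cause. When the spectral density is of order $|\omega|^{1-2H}$ with $H>1/2$, the corrected local Whittle estimator is equivalent to first order to the unobservable one at every bandwidth, and a similar statement holds for the Detrended Fluctuation Analysis. Finally, over a semiparametric Gaussian class of smoothness $\beta\le2$ with $H\in[H_0,H_1]\subset(0,1)$, we find the minimax rate for $H$ from rounded data. It is $n^{-\beta/(2\beta+1)}$, as without rounding, if $H_0\ge1/2$, and $n^{-\beta/(2\beta+3-4H_0)}$ if $H_0<1/2$.
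\end{abstract}

\newpage

\section{Introduction}\label{intro}

``All actual sample spaces are discrete'' (Pitman (1979)). Since Sheppard (1898) and Bennett (1948), the usual way to allow for this has been to treat the round-off error as an independent white noise. The description is exact if a suitable random dither is added before rounding and subtracted afterwards (Gray and Stockham (1993)), and it is a good approximation on a very fine grid. Prices, counts and most other recorded series are not dithered, and their grid does not become finer as the sample grows.

La Spada and Lillo (2011) showed how far the description is from the truth under long memory. Their expansions imply that the round-off error of a centered Gaussian process with Hurst exponent $H>1/2$ is correlated with the process and has long memory itself. For $H>5/6$ it keeps long memory even after its linear part is removed. They found a large negative bias in the local Whittle (LW) estimator and in the Detrended Fluctuation Analysis (DFA). Building on Dalla, Giraitis and Hidalgo (2006), they proved a bound on the LW error that is never better than $n^{-1/5}$, whereas $n^{-2/5}$ is attainable without rounding. They also pointed out that the correction of Hurvich, Moulines and Soulier (2005) for measurement error cannot be used, because round-off error violates its assumptions. This leaves a basic question. Does rounding destroy more information than measurement error, or do these estimators fail to use the information that is there?

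The earlier results that we know do not decide this. Bai {\it et al.} (2009) estimate rounded short memory models with finitely many parameters. The latent autocovariance can be recovered lag by lag, as in Van Vleck and Middleton (1966), but estimators of this kind can lose the $\sqrt n$ rate when $H>3/4$ (see Betken {\it et al.} (2021) for zero crossings). Clausel {\it et al.} (2014) find non-Gaussian limits for wavelet estimators of Hermite polynomials of a Gaussian process. In information theory, Kipnis and Reeves (2021) prove that quantization error is close to white Gaussian noise in Wasserstein distance, for random spherical codes. For a fixed grid, Magland (2026) observes numerically that a white noise floor approximates the entropy rate well unless the grid is coarse.

In this paper we show that the white noise model, although wrong as a description of the error, measures the remaining information correctly up to constants. Theorem~\ref{thm:main} states that two Gaussian laws are as far apart after rounding as after adding white noise, up to factors independent of the sample size. It requires bounded means, summability of some power of the covariances, and interpolation errors bounded away from zero. It involves no parametric model and no stationarity, and the grid may have any fixed step.

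We then turn the comparison into a procedure. For stationary Gaussian processes with polynomially decaying autocovariance and known a priori bounds, Theorem~\ref{thm:corr} corrects all quadratic statistics at once. For spectral densities of order $|\omega|^{1-2H}$ with $H>1/2$, this removes the round-off bias from the LW estimator and the DFA. Theorem~\ref{thm:minimax} gives the minimax rate for $H$ over a semiparametric Gaussian class. Rounding leaves the rate unchanged for $H\ge1/2$, and slows it by a power of $n$ for $H<1/2$.

The proofs use the classical fact that functions of high Hermite rank have summable correlations (Breuer and Major (1983), Arcones (1994)), in two dual ways. To show that information survives, we build step functions that differ from $x_t$ and $x_sx_t$ by remainders of high rank. To show that information is lost, we build smooth functions of high rank that equal one on the boundaries of the rounding cells. High rank also makes the correction insensitive to errors in preliminary estimates. This last use is an instance of higher order orthogonality to nuisance parameters (Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018)).

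Section~\ref{longmemo} describes the class of processes. Section~\ref{discr} contains the comparison theorem and the correction. Section~\ref{estimation} applies them to the Hurst exponent, and Section~\ref{conclusion} discusses their scope. All proofs are in the appendices.

\section{Long memory processes}\label{longmemo}

We choose the unit of measurement so that the grid step is one. Let $X=(X_1,\dots,X_n)$ have law $P=\mathcal N(\mu,\Sigma)$. Fix an integer $q\ge2$ and a number $M\ge1$, both arbitrarily large.

\begin{assumption}\label{A1}
For every $s$ we have $|\mu_s|\le M$ and $\sum_t|\Sigma_{st}|^q\le M$. The eigenvalues of every principal submatrix of $\Sigma$ of order at most three are at least $1/M$.
\end{assumption}

\begin{assumption}\label{A2}
The matrix $\Sigma$ is invertible and $(\Sigma^{-1})_{ss}\le M$ for every $s$.
\end{assumption}

Assumption~\ref{A2} says that each coordinate has variance at least $1/M$ given all the others. It implies the eigenvalue condition of Assumption~\ref{A1} with $3M$ in place of $M$. The largest eigenvalue of $\Sigma$ may diverge with $n$, and the smallest may tend to zero. The order of the indices plays no role, so random fields, multivariate series and irregularly sampled series are included.

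For estimation we work with stationary processes, with mean $\mu$ and autocovariance $\gamma$. Fix $\alpha\in(0,1)$.

\begin{assumption}\label{A3}
The process is stationary and Gaussian, $|\mu|\le M$, and $|\gamma(k)|\le M(1+k)^{-\alpha}$ for $k\ge0$. The covariance matrix of any three distinct coordinates has eigenvalues at least $1/M$.
\end{assumption}

This implies Assumption~\ref{A1} for all $n$, with any integer $q>1/\alpha$ and a larger $M$. For a single process with $\gamma(0)>0$, the eigenvalue condition follows from $\gamma(k)\to0$ if $M$ is large enough. Indeed, the spectral measure has no atoms, so every finite covariance matrix is nonsingular, and the limits of these matrices as gaps between indices diverge are block diagonal with nonsingular blocks. Hence Assumption~\ref{A3} holds for every stationary Gaussian process with $\gamma(k)=k^{2H-2}L(k)$, $H\in(1/2,1)$ and $L$ slowly varying, which is the class of La Spada and Lillo (2011).

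For an even integrable function $g$, let $\mathsf T_n(g)$ be the matrix with entries $\int_{-\pi}^{\pi}e^{i(s-t)\omega}g(\omega)\,d\omega$. A process with spectral density $f$ has $\Sigma=\mathsf T_n(f)$. If $1/f$ is integrable, then
\begin{equation}\label{eq:toep}
\mathsf T_n(f)^{-1}\le(2\pi)^{-2}\,\mathsf T_n(1/f),
\end{equation}
as one sees by taking a Schur complement in the Gram matrix of the functions $e^{it\omega}f^{\pm1/2}$. Thus Assumption~\ref{A2} holds for all $n$ in this case. Fractional Gaussian noise (fGn) and stationary invertible fARIMA processes satisfy all three assumptions for every $H\in(0,1)$ and every positive variance.

\section{The discretized process}\label{discr}

The discretized process is $Y_t=\lfloor X_t+1/2\rfloor$. We compare it with $X+Z$, where $Z$ is a standard Gaussian vector independent of $X$. We write $P_{\rd}$ for the law of $Y$ and $P_{\wn}=\mathcal N(\mu,\Sigma+\Id)$ for the law of $X+Z$. Any other fixed noise variance, such as the customary $1/12$, would only change the constants below.

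\subsection{Distance between two laws}

Let $\Hel(P,P')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance between laws with densities $p$ and $p'$. For $P=\mathcal N(\mu,\Sigma)$ and $P'=\mathcal N(\mu',\Sigma')$ put
\[
b=\mu'-\mu,\qquad B=\Sigma'-\Sigma,\qquad \Gamma=\tfrac12(\Sigma+\Sigma')+\Id,\qquad
\Delta^2=|\Gamma^{-1/2}b|^2+\|\Gamma^{-1/2}B\Gamma^{-1/2}\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. If $\lambda_i\in(-2,2)$ are the eigenvalues of $\Gamma^{-1/2}B\Gamma^{-1/2}$, a Gaussian integral gives
\[
1-\tfrac12\Hel^2(P_\wn,P'_\wn)=e^{-|\Gamma^{-1/2}b|^2/8}\prod_i(1-\lambda_i^2/4)^{1/4}.
\]
Therefore
\begin{equation}\label{eq:gauss}
2(1-e^{-\Delta^2/16})\le\Hel^2(P_\wn,P'_\wn)\le\Delta^2/2,
\end{equation}
and the distance between the noisy laws is of order $\min(1,\Delta)$. There is no such formula for the rounded laws, whose probabilities are Gaussian integrals over $n$-dimensional cubes. Our main result is the following.

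\begin{theorem}\label{thm:main}
There are constants $0<c<C<\infty$, depending only on $q$ and $M$, such that the following holds for every $n$ and all Gaussian laws $P\ne P'$ on $\R^n$ satisfying Assumption~\ref{A1}.
\begin{itemize}
\item[(i)] $\Hel(P_\rd,P'_\rd)\ge c\,\Hel(P_\wn,P'_\wn)$. Moreover, there is a test of $P$ against $P'$, based on $Y$, whose two error probabilities are at most $C/\Delta^2$.
\item[(ii)] If both laws also satisfy Assumption~\ref{A2}, then $\Hel(P_\rd,P'_\rd)\le C\,\Hel(P_\wn,P'_\wn)$.
\end{itemize}
\end{theorem}

Letting $P'\to P$ along a smooth parametric family that satisfies both assumptions, we see that the Fisher information matrices of $Y$ and $X+Z$ bound each other up to constants. The constants depend neither on $n$ nor on the number of parameters.

If the eigenvalues of $\Sigma$ and $\Sigma'$ are bounded away from zero, as for fGn with $H\ge1/2$, then $\Hel(P_\wn,P'_\wn)$ is of the same order as $\Hel(P,P')$. Part (i) then reverses the data processing inequality: rounding reduces the distance by at most a constant factor. Part (ii) matters when $\Sigma$ has small eigenvalues. It says that rounding hides these directions as effectively as noise does, although it adds no randomness.

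Some nondegeneracy is needed in both parts. For $n=1$, means $0$ and $1/4$, and a variance tending to zero, the rounded laws merge and the noisy laws do not. For $n=2$, zero means, unit variances, and correlations $1$ and $1-\epsilon$, the event $Y_1\ne Y_2$ has probability zero in the first case and of order $\sqrt\epsilon$ in the second. The rounded laws are then at distance at least $c\epsilon^{1/4}$, while the noisy laws are at distance $O(\epsilon)$.

\subsection{Quadratic statistics}

The sample autocovariance, the periodogram, wavelet variances and the squared DFA fluctuation function all have the form
\[
T(x)=x^\top Ax+a^\top x+a_0
\]
with $A$ symmetric. From $X+Z$ one would estimate $T(X)$ by $T(X+Z)-\tr A$. The error is $Z^\top\nabla T(X)+Z^\top AZ-\tr A$. It is centered given $X$, and its mean square is
\begin{equation}\label{eq:err}
\Err(T)^2=\E|\nabla T(X)|^2+2\|A\|_F^2=\Var T(X+Z)-\Var T(X).
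\end{equation}
The next theorem attains this order of accuracy from rounded data, without knowledge of $\mu$ or $\gamma$.

\begin{theorem}\label{thm:corr}
Fix $\alpha$ and $M$, and let $n\ge3$. There are statistics $\widehat\psi_t$ and $\widehat\Psi_{st}$, $1\le s,t\le n$, depending only on $Y_1,\dots,Y_n$, $\alpha$ and $M$, with the following property. For every process satisfying Assumption~\ref{A3} there is an event $\Omega_n$, of probability at least $1-Cn^{-\alpha/4}$, such that for every nonrandom quadratic function $T$ the statistic
\[
\widehat T=\sum_{s,t}A_{st}\widehat\Psi_{st}+\sum_ta_t\widehat\psi_t+a_0
\]
satisfies
\[
\E\big[(\widehat T-T(X))^2\,1_{\Omega_n}\big]\le C\,\Err(T)^2 .
\]
The constant $C$ depends only on $\alpha$ and $M$.
\end{theorem}

The construction is given in (\ref{eq:construct}) and (\ref{eq:construct2}) below. One first estimates the univariate and bivariate latent laws roughly, from cell frequencies. One then relabels the values of $Y_t$ by solving a linear system of fixed size, which gives $\widehat\psi_t$. Finally one subtracts from $\widehat\psi_s\widehat\psi_t$ a function of $(Y_s,Y_t)$, obtained from a second such system for each lag. The sample is not split, and the same matrix $\widehat\Psi$ serves for every $T$.

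\section{Estimation of the Hurst exponent}\label{estimation}

In the first two subsections we fix a process that satisfies Assumption~\ref{A3} and has a spectral density with
\begin{equation}\label{eq:lm}
c_1|\omega|^{1-2H}\le f(\omega)\le c_2|\omega|^{1-2H}\quad(0<|\omega|\le\pi),\qquad 1/2<H<1,
\end{equation}
for some $c_1,c_2>0$.

\subsection{Local Whittle estimator}

Let $I_j=(2\pi n)^{-1}|\sum_tX_te^{it\omega_j}|^2$ be the periodogram at $\omega_j=2\pi j/n$. With bandwidth $m$, the LW estimator $\widehat H^X$ of the latent series (K\"unsch (1987), Robinson (1995)) minimizes
\[
U(h)=\frac1m\sum_{j=1}^me^{(2h-1)\nu_j}I_j,\qquad \nu_j=\log j-\frac1m\sum_{i=1}^m\log i,
\]
over $h\in[1/2,1]$. This is the exponential of the usual objective function. Let $\widehat H^c$ be any minimizer of the same expression with $I_j$ replaced by the corrected value $\widehat I_j$ of Theorem~\ref{thm:corr}.

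\begin{corollary}\label{cor:LW}
Under Assumption~\ref{A3} and (\ref{eq:lm}), if $m\to\infty$ and $m/n\to0$, then
\[
\sqrt m\,(\widehat H^c-\widehat H^X)=O_P\big((m/n)^{H-1/2}\big)=o_P(1).
\]
\end{corollary}

Thus any limit law of $\sqrt m(\widehat H^X-H)$ also holds for the corrected estimator. For Gaussian fARIMA processes with $H>1/2$, Theorem 2 of Robinson (1995) then gives $\sqrt m(\widehat H^c-H)\to\mathcal N(0,1/4)$ in distribution whenever $m\to\infty$ and $m^5(\log m)^2/n^4\to0$. For the uncorrected estimator, La Spada and Lillo (2011) obtain this limit under a condition that forces $m=o(n^{2/5})$. Their admissible exponent tends to zero as $H\to1/2$ or $H\to1$.

\subsection{Detrended Fluctuation Analysis}

The DFA of Peng {\it et al.} (1994) cuts the partial sums of $X$ into $\lfloor n/m\rfloor$ boxes of length $m$ and fits a straight line in each box. Let $F^2(m)$ be the mean squared residual. It is a quadratic form in $X$, and we denote its corrected version by $\widehat F^2(m)$.

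\begin{corollary}\label{cor:DFA}
Under Assumption~\ref{A3} and (\ref{eq:lm}), if $m\to\infty$ and $m\le n$, then
\[
\frac{\widehat F^2(m)}{F^2(m)}=1+O_P\big((m/n)^{1/2}\,m^{1/2-H}\big).
\]
\end{corollary}

The relative error is of smaller order than $(m/n)^{1/2}$, the inverse square root of the number of boxes. By contrast, the expansion of the uncorrected function in La Spada and Lillo (2011) has a scaling factor and a remainder that do not improve with $n$.

\subsection{Optimal rates of convergence}

We now allow $H$ on both sides of $1/2$. Fix $0<H_0<H_1<1$, $0<\beta\le2$ and $L>0$. Let $\mathcal F$ be the class of stationary Gaussian processes with $|\mu|\le L$ and spectral density
\[
f(\omega)=|\omega|^{1-2H}e^{u(|\omega|)},\qquad H\in[H_0,H_1],
\]
where $u$ is absolutely continuous on $[0,\pi]$, $|u(0)|\le L$ and $|u'(\omega)|\le L\omega^{\beta-1}$ almost everywhere. Without rounding, the optimal rate over classes of this type is $n^{-\beta/(2\beta+1)}$ (Giraitis, Robinson and Samarov (1997)).

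\begin{theorem}\label{thm:minimax}
Let
\[
\epsilon_n=\begin{cases}n^{-\beta/(2\beta+1)}&\text{if }H_0\ge1/2,\\ n^{-\beta/(2\beta+3-4H_0)}&\text{if }H_0<1/2.\end{cases}
\]
\begin{itemize}
\item[(i)] There are estimators $\widehat H_n$, depending on $Y_1,\dots,Y_n$ and on the class $\mathcal F$, such that
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\mathcal F}\mathbb P(|\widehat H_n-H|>K\epsilon_n)=0.
\]
\item[(ii)] There is $c>0$ such that, for all large $n$, every estimator $\widetilde H_n$ based on $Y_1,\dots,Y_n$ satisfies
\[
\sup_{\mathcal F}\mathbb P(|\widetilde H_n-H|\ge c\epsilon_n)\ge1/4 .
\]
\end{itemize}
Both statements also hold with $X+Z$ in place of $Y$.
\end{theorem}

For long memory and $\beta=2$, the rate $n^{-2/5}$ is therefore attainable on any fixed grid. For an antipersistent process, rounding fills the zero of the spectral density at the origin. The Hurst exponent can still be estimated at a polynomial rate, but no method recovers the rate available from the latent series.

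\section{Discussion and concluding remarks}\label{conclusion}

\subsection{Relation to the measurement error literature}

In the signal plus noise approach of Hurvich, Moulines and Soulier (2005), one keeps the observed periodogram and adds terms for the noise to the spectral model. Under rounding, higher Hermite components contribute further poles to the spectral density, and their number grows as $H\to1$. Theorem~\ref{thm:corr} changes the data before the periodogram is formed, so that the low order components are absent. This controls the fluctuations that these components would cause, as well as their mean.

Theorem~\ref{thm:main} also connects the two models without reference to any estimator. Within the class given by Assumptions~\ref{A1} and \ref{A2}, any minimax lower bound that rests on small pairwise Hellinger distances passes from one model to the other. For rounded data it is then enough to compute the matrix norm $\Delta$, as we do in Theorem~\ref{thm:minimax}.

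\subsection{Concluding remarks}

For the Gaussian long memory processes considered here, the bias found by La Spada and Lillo (2011) can be removed at no first order cost. For antipersistent processes there is a real loss, and its order is the same as under white noise.

The results have several limits. Theorem~\ref{thm:main} compares distances up to constants and does not assert asymptotic equivalence in the sense of Le Cam. The constants come from compactness arguments and are not explicit. They necessarily deteriorate as the grid becomes coarse, and we make no claim about the performance of the correction in small samples. Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:corr} use many levels of the grid, so they do not cover the sign process. Integrated and non-Gaussian processes are not covered either. We do not know whether the summability condition can be dropped from Assumption~\ref{A1}, or whether Assumption~\ref{A2} is needed in Theorem~\ref{thm:main}(ii).

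\newpage
\appendix

\section{Distributional properties}\label{app:A}

A \emph{cell} in $\R^d$ is a set $y+[-\frac12,\frac12)^d$ with $y\in\mathbb Z^d$. A \emph{step function} is constant on each cell, so its value at $X$ is determined by $Y$. We write $\|\xi\|$ for the $L^2$ norm of a random variable. The constants $c,C$ depend only on $q$, $M$, $\alpha$ and on the integers and bounds in the statement at hand, and never on $n$. We often use Schur's test: a symmetric matrix with absolute row sums at most $C$ has operator norm at most $C$.

For $d\in\{1,2\}$, let $\Theta_d$ be the set of pairs $\theta$ consisting of a mean in $[-M,M]^d$ and a covariance matrix with eigenvalues in $[1/M,2M]$. It is compact, convex and semialgebraic. Let $\phi_\theta$ be the corresponding Gaussian density. For a function $F$ on $\R^d$ put
\[
|F|_*=\sup_x\frac{|F(x)|}{(1+|x|)^2},\qquad
[F]_{\theta,k}=\max\Big\{\Big|\int FQ\,\phi_\theta\Big|:\ Q\text{ a monomial of degree}<k\Big\}.
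\]
We say that $F$ has \emph{rank at least $k$} under $\theta$ if $[F]_{\theta,k}=0$. This includes having mean zero. We write $\theta_{st}\in\Theta_2$ for the law of $(X_s,X_t)$. When $s=t$, a function of $(X_s,X_t)$ is regarded as a function of one variable and $\theta_{tt}\in\Theta_1$. Thus $r\otimes r'$ means $r(x_1)r'(x_2)$ off the diagonal and $r(x)r'(x)$ on it.

We use Gebelein's inequality in the following form (see Janson (1997), Chapters 4 and 10). Let $(V,V')$ be jointly Gaussian vectors, and let $\varrho$ be the largest correlation between a linear function of $V$ and a linear function of $V'$. Conditional expectation maps the $j$th Wiener chaos of $V$ into that of $V'$ with norm at most $\varrho^j$. Hence $|\E F(V)G(V')|\le\varrho^k\|F(V)\|\|G(V')\|$ if $F$ has rank at least $k$. Under Assumption~\ref{A1}, for index sets $\mathcal I,\mathcal J$ with at most three elements each, possibly overlapping, this gives
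\begin{equation}\label{eq:geb}
|\E F(X_{\mathcal I})G(X_{\mathcal J})|\le\Big(3M\max_{i\in\mathcal I,\,j\in\mathcal J}|\Sigma_{ij}|\Big)^k\|F(X_{\mathcal I})\|\,\|G(X_{\mathcal J})\|.
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $\theta,\theta'\in\Theta_d$. If $F$ has rank at least $k+2j$ under $\theta$, then $[F]_{\theta',k}\le C|F|_*|\theta-\theta'|^j$.
\end{lemma}

\begin{proof}[{\bf Proof}]
A derivative of $\phi_\theta$ of order $i$ in $\theta$ is $\phi_\theta$ times a polynomial in $x$ of degree at most $2i$. For a monomial $Q$ of degree less than $k$, the derivatives of $\theta'\mapsto\int FQ\phi_{\theta'}$ of order less than $j$ therefore vanish at $\theta$. Those of order $j$ are bounded by $C|F|_*$ on the convex set $\Theta_d$. Taylor's formula gives the claim.
\end{proof}

In particular, let $|r(x)|,|r'(x)|\le K(1+|x|)$, and let $r$ have rank at least $3k$ under the law of $X_s$. Then
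\begin{equation}\label{eq:prod}
[r\otimes r']_{\theta_{st},k}\le C|\Sigma_{st}|^k .
\end{equation}
For $s\ne t$ this holds because $r\otimes r'$ has rank at least $3k$ under the product of the two marginals, which is within $C|\Sigma_{st}|$ of $\theta_{st}$. For $s=t$ it holds because $\Sigma_{tt}\ge1/M$.

\begin{lemma}\label{lem:cells}
Fix $k\ge1$. There are an integer $J\ge1$ and finite sets of cells in $\R$ and $\R^2$ such that the following holds for $d\in\{1,2\}$, $\theta,\theta'\in\Theta_d$ and $|F|_*<\infty$.
\begin{itemize}
\item[(i)] There is a step function $S_{\theta,k}F$, linear in $F$ and supported on the finite set of cells, such that $F-S_{\theta,k}F$ has rank at least $k$ under $\theta$ and $\|S_{\theta,k}F\|_\infty\le C[F]_{\theta,k}$.
\item[(ii)] If $\theta\ne\theta'$, there is a step function $\chi$ such that $F-\chi$ has rank at least $k$ under both $\theta$ and $\theta'$, and $\|\chi\|_\infty\le C|\theta-\theta'|^{-J}([F]_{\theta,k}+[F]_{\theta',k})$.
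\item[(iii)] The $\ell^2$ distance between the cell probabilities of $\theta$ and $\theta'$ is at least $c|\theta-\theta'|^J$.
\end{itemize}
\end{lemma}

\begin{proof}[{\bf Proof}]
Let $Q,Q'$ be polynomials of degree less than $k$, not both zero. Let $\nu=Q\phi_\theta+Q'\phi_{\theta'}$, and let $\nu_y$ be its integral over the cell centered at $y$. We claim that some $\nu_y$ is nonzero if $\theta\neq\theta'$ or $Q'=0$.

Put $w=\log(\phi_{\theta'}/\phi_\theta)$, a polynomial that is nonconstant if $\theta\ne\theta'$. Choose a unit vector $e$ at which the top degree homogeneous parts of the nonzero polynomials among $Q,Q',w$ do not vanish. As $z\to\infty$, each of these polynomials is asymptotic to a nonzero multiple of $z^{\text{degree}}$, uniformly on the cell containing $ze$. If $\theta\ne\theta'$, the factor $e^w$ is thus exponentially large or exponentially small there. It follows that $\nu/\phi_\theta=Q+Q'e^w$ has a strict constant sign on that cell for large $z$, which proves the claim.

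Let $|Q|$ be the Euclidean norm of the coefficients. Take first $Q'=0$. By the claim and compactness of $\Theta_d\times\{|Q|=1\}$, there is a finite set of cells for which the linear map $Q\mapsto(\nu_y)$ is bounded below, uniformly in $\theta$. Its adjoint sends a step function on these cells to its moments of order less than $k$ under $\theta$. The adjoint therefore has a uniformly bounded linear right inverse, given by the solution of least Euclidean norm. Applying it to the moments of $F$ defines $S_{\theta,k}F$ and proves (i).

Next consider $G_1=\sum_{y\in\mathbb Z^d}\nu_y^2$ and $G_2=|\theta-\theta'|^2$ on the compact semialgebraic set
\[
\mathcal K=\Theta_d\times\Theta_d\times\{|Q|^2+|Q'|^2=1\}.
\]
For complex parameters near $\Theta_d$ we have $|\phi_\theta(x)|\le Ce^{-c|x|^2}$. So the series converges uniformly in a complex neighborhood of $\mathcal K$, and $G_1$ is real analytic. The \L ojasiewicz inequality states that if two functions are analytic near a compact semialgebraic set, and on that set the zeros of the first are zeros of the second, then $|G_1|\ge c|G_2|^J$ there for some $c,J>0$ (Bierstone and Milman (1988), Theorem 6.4). The claim verifies the condition on zeros. Hence
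\[
\Big(\sum_y\nu_y^2\Big)^{1/2}\ge c\,|\theta-\theta'|^J\,(|Q|^2+|Q'|^2)^{1/2},
\]
and $J$ may be increased to an integer common to $d=1,2$. Taking adjoints as before, and using $\|\cdot\|_\infty\le\|\cdot\|_{\ell^2}$, proves (ii). Taking $Q=1$ and $Q'=-1$ proves (iii).
\end{proof}

The bound in (ii) diverges as the two laws approach each other. The next lemma removes this defect.

\begin{lemma}\label{lem:two}
For every $k$ there is $k'$ with the following property. Let $\theta,\theta'\in\Theta_d$, $0\le\rho\le K$, $|F|_*\le K$ and $[F]_{\theta,k'},[F]_{\theta',k'}\le K\rho^{k'}$. Then there is a step function $\chi$ with $\|\chi\|_\infty\le C\rho^k$ such that $F-\chi$ has rank at least $k$ under both $\theta$ and $\theta'$.
\end{lemma}

\begin{proof}[{\bf Proof}]
Let $J$ correspond to $k$ in Lemma~\ref{lem:cells}, and put $k'=k+2(k+J)$ and $\epsilon=|\theta-\theta'|$. If $\rho=0$, take $\chi=0$. If $\epsilon\ge\rho>0$, Lemma~\ref{lem:cells}(ii) gives $\|\chi\|_\infty\le C\rho^{k'-J}\le C\rho^k$.

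If $\epsilon<\rho$, put $\chi_1=S_{\theta,k'}F$, so that $\|\chi_1\|_\infty\le C\rho^{k'}$. For $\epsilon=0$ we are done. Otherwise $[F-\chi_1]_{\theta,k}=0$, and $[F-\chi_1]_{\theta',k}\le C\epsilon^{k+J}$ by Lemma~\ref{lem:taylor}. Lemma~\ref{lem:cells}(ii), applied to $F-\chi_1$, gives $\chi_2$ with $\|\chi_2\|_\infty\le C\epsilon^k\le C\rho^k$. Take $\chi=\chi_1+\chi_2$.
\end{proof}

From now on $\kappa=2q$. A function with subscript $t$ is evaluated at $X_t$, and one with subscript $st$ at $(X_s,X_t)$.

\begin{lemma}\label{lem:cov}
Let Assumption~\ref{A1} hold, and let $\rho_{st}=\rho_{ts}\ge|\Sigma_{st}|$ satisfy $\sum_t\rho_{st}^q\le K$ for all $s$. Let $r_t,r'_t$ be bounded in absolute value by $K(1+|x|)$ and have rank at least $\kappa$ under the law of $X_t$.
\begin{itemize}
\item[(i)] If $\xi,\xi'$ are affine functions of $X$, then $|\E[r_sr_t\xi\xi']|\le C\rho_{st}^q\|\xi\|\|\xi'\|$.
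\item[(ii)] For $(s,t)$ in some set of pairs, let $R_{st}=r_sr'_t-\chi_{st}$ have rank at least $\kappa$ under $\theta_{st}$, where $\|\chi_{st}\|_\infty\le K\rho_{st}^\kappa$. Then $\sum_{(u,v)}|\E R_{st}R_{uv}|\le C$ for every $(s,t)$, the sum being over the same set.
\end{itemize}
Consequently, for affine functions $\xi_t$ and numbers $A_{st}$,
\begin{equation}\label{eq:schur}
\Big\|\sum_tr_t\xi_t\Big\|^2\le C\sum_t\|\xi_t\|^2,\qquad
\Big\|\sum_{(s,t)}A_{st}R_{st}\Big\|^2\le C\sum_{(s,t)}A_{st}^2 .
\end{equation}
\end{lemma}

\begin{proof}[{\bf Proof}]
(i) The function $\E[\xi\xi'\mid X_s,X_t]$ is a polynomial of degree at most two. Its $L^2$ norm is at most $C\|\xi\|\|\xi'\|$, and so are its coefficients, by compactness of $\Theta_d$. For $i\le2$ the function $x^ir_s(x)$ has rank at least $\kappa-2\ge q$. Apply (\ref{eq:geb}) to each monomial.

(ii) Fix $(s,t)$ and put $d_u=\max(\rho_{us},\rho_{ut})$. From (\ref{eq:geb}) with $\mathcal I=\{s,t\}$ and $\mathcal J=\{u,v\}$,
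\[
|\E R_{st}R_{uv}|\le C\max(d_u,d_v)^\kappa .
\]
Also $\E R_{st}R_{uv}=\E[r'_v\,r_uR_{st}]-\E[\chi_{uv}R_{st}]$. We bound the first term by (\ref{eq:geb}) with $\mathcal I=\{v\}$ and $\mathcal J=\{s,t,u\}$, and the second by the size of $\chi_{uv}$. This gives
\[
|\E R_{st}R_{uv}|\le C\max(d_v,\rho_{uv})^\kappa .
\]
If $d_u\ge d_v$, the geometric mean of the two bounds is at most $Cd_u^q(d_v^q+\rho_{uv}^q)$. Its sum over $v$ and then over $u$ is bounded. For pairs with $d_v>d_u$ we isolate $r_u$ instead of $r'_v$. Schur's test then yields (\ref{eq:schur}).
\end{proof}

\section{Proofs for Section~\ref{discr}}\label{app:B}

For the first part of Theorem~\ref{thm:main} we need the following proposition.

\begin{proposition}\label{prop:lower}
Let $P$ and $P'$ satisfy Assumption~\ref{A1}. For every quadratic function $T$ there is a function $\widetilde T$ of $Y$ such that, under each of the two laws,
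\[
\E[\widetilde T-T(X)]=0,\qquad\E[(\widetilde T-T(X))^2]\le C\,\Err(T)^2 .
\]
\end{proposition}

\begin{proof}[{\bf Proof}]
Put $\rho_{st}=|\Sigma_{st}|+|\Sigma'_{st}|$, and let $\kappa'$ correspond to $\kappa$ in Lemma~\ref{lem:two}. Apply that lemma first with $F(x)=x$, $\rho=1$ and $k=3\kappa'$. We obtain uniformly bounded step functions $\psi_t$ such that $r_t(x)=\psi_t(x)-x$ has rank at least $3\kappa'$ under both laws of $X_t$.

By (\ref{eq:prod}), $[r_s\otimes r_t]_{\theta_{st},\kappa'}\le C\rho_{st}^{\kappa'}$ for both laws. A second application of Lemma~\ref{lem:two} gives step functions $\chi_{st}$ with $\|\chi_{st}\|_\infty\le C\rho_{st}^\kappa$ such that $R_{st}=r_sr_t-\chi_{st}$ has rank at least $\kappa$ under both laws. Define
\[
\widetilde T=\sum_{s,t}A_{st}(\psi_s\psi_t-\chi_{st})+\sum_ta_t\psi_t+a_0 .
\]
Substituting $\psi_t=X_t+r_t$, we find
\begin{equation}\label{eq:decomp}
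\widetilde T-T(X)=\sum_tr_t\,\partial_tT(X)+\sum_{s,t}A_{st}R_{st}.
\end{equation}
Each $R_{st}$ is centered. So is $r_t\partial_tT(X)$, since $\E[\partial_tT(X)\mid X_t]$ is affine in $X_t$. The second moment is bounded by (\ref{eq:schur}).
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}(i)}]
Let $\bar\mu=(\mu+\mu')/2$, $A=\Gamma^{-1}B\Gamma^{-1}$ and
\[
T(x)=(x-\bar\mu)^\top A(x-\bar\mu)+b^\top\Gamma^{-1}x .
\]
The means of $T(X)$ under $P'$ and $P$ differ by $\tr(AB)+b^\top\Gamma^{-1}b=\Delta^2$. Under $P$,
\[
\Var T(X+Z)=2\|(\Sigma+\Id)^{1/2}A(\Sigma+\Id)^{1/2}\|_F^2+|(\Sigma+\Id)^{1/2}(\Gamma^{-1}-A)b|^2\le18\Delta^2,
\]
because $\Sigma+\Id\le2\Gamma$ and $|\lambda_i|\le2$. The same bound holds under $P'$. By Proposition~\ref{prop:lower} and (\ref{eq:err}), the two means of $\widetilde T$ differ by $\Delta^2$ and its two variances are at most $C\Delta^2$.

Let $t_0$ be the midpoint of the means. By Chebyshev's inequality, the test that compares $\widetilde T$ with $t_0$ has errors at most $C/\Delta^2$. If $p_y,p'_y$ are the two families of cell probabilities, the Cauchy--Schwarz inequality gives
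\[
\Delta^2=\sum_y(\widetilde T(y)-t_0)(p'_y-p_y)
\le\Hel(P_\rd,P'_\rd)\Big(2\sum_y(\widetilde T(y)-t_0)^2(p_y+p'_y)\Big)^{1/2}.
\]
The last factor is at most $(C\Delta^2+\Delta^4)^{1/2}$. Thus $\Hel(P_\rd,P'_\rd)\ge c\min(1,\Delta)$, and (\ref{eq:gauss}) completes the proof.
\end{proof}

For the second part we bound the Fisher information in an arbitrary direction.

\begin{proposition}\label{prop:upper}
Let $\mathcal N(\mu,\Sigma)$ satisfy Assumptions~\ref{A1} and \ref{A2}, and put $N=(\Sigma+\Id)^{-1}$. For any vector $b$ and symmetric matrix $B$, the Fisher information at $z=0$ of the rounded law of $\mathcal N(\mu+zb,\Sigma+zB)$ is at most $C\Delta_0^2$, where
\[
\Delta_0^2=|N^{1/2}b|^2+\|N^{1/2}BN^{1/2}\|_F^2 .
\]
\end{proposition}

\begin{proof}[{\bf Proof}]
Let $U$ be the score of the unrounded model. The information in question is $\|\E[U\mid Y]\|^2$. It is therefore enough to find $U^*$ with $\E[U^*\mid Y]=\E[U\mid Y]$ and $\|U^*\|\le C\Delta_0$.

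\medskip\noindent{\bf Splitting the score.}
Let $p$ be the density of $X$, $\Lambda=\Sigma^{-1}$, $\zeta=\Lambda(x-\mu)$ and $\rho_{st}=|\Sigma_{st}|$. Assumption~\ref{A2} gives $|\Lambda_{st}|\le M$. Define
\[
D_sF=-p^{-1}\partial_s(Fp)=\zeta_sF-\partial_sF .
\]
These are the usual Gaussian divergence operators. They commute, $D_s$ is the adjoint of $\partial_s$ in $L^2(p)$, and $\partial_sD_t=D_t\partial_s+\Lambda_{st}$. For smooth functions whose derivatives have polynomial growth it follows that
\begin{align}
\E[D_sF\,D_uG]={}&\Lambda_{su}\E[FG]+\E[\partial_uF\,\partial_sG],\label{eq:div1}\\
\E[D_sD_tF\,D_uD_vG]={}&(\Lambda_{su}\Lambda_{tv}+\Lambda_{sv}\Lambda_{tu})\E[FG]+\E[\partial_u\partial_vF\,\partial_s\partial_tG]\nonumber\\
&+\Lambda_{su}\E[\partial_vF\,\partial_tG]+\Lambda_{tu}\E[\partial_vF\,\partial_sG]\nonumber\\
&+\Lambda_{sv}\E[\partial_uF\,\partial_tG]+\Lambda_{tv}\E[\partial_uF\,\partial_sG].\label{eq:div2}
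\end{align}
By the heat equation, $U=\sum_sb_sD_s1+\frac12\sum_{s,t}B_{st}D_sD_t1$. Put $W=\Id-N=\Sigma N$ and $\xi=Nb+NBW\zeta$. Writing $b=(W+N)b$ and $B=(W+N)B(W+N)$, we obtain $U=U_1+U_2+U_3$ with
\[
U_1=\sum_s(Wb)_s\zeta_s+\frac12\sum_{s,t}(WBW)_{st}D_sD_t1,\qquad
U_2=\sum_sD_s\xi_s,\qquad
U_3=\frac12\sum_{s,t}(NBN)_{st}D_sD_t1 .
\]
Since $\Lambda^{1/2}W=W^{1/2}N^{1/2}$ and $0\le W,N\le\Id$, we have
\begin{gather}
\|U_1\|^2=|\Lambda^{1/2}Wb|^2+\tfrac12\|\Lambda^{1/2}WBW\Lambda^{1/2}\|_F^2\le\Delta_0^2,\nonumber\\
\sum_s\|\xi_s\|^2=|Nb|^2+\|NBW\Lambda^{1/2}\|_F^2\le\Delta_0^2,\qquad\|NBN\|_F\le\Delta_0 .\label{eq:sizes}
\end{gather}

\medskip\noindent{\bf Changing the score inside the cells.}
Fix a smooth function $\eta\ge0$, not identically zero, with support in $(-1/4,1/4)$. The Gram matrix of the monomials of degree less than $3\kappa$ for the weight $\eta\phi_\theta$ has a uniformly bounded inverse on $\Theta_1$. We can thus choose polynomials $Q_t$ of degree less than $3\kappa$, with bounded coefficients, such that
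\[
g_t=1-\eta Q_t
\]
has rank at least $3\kappa$ under the law of $X_t$. By (\ref{eq:prod}), $[g_s\otimes g_t]_{\theta_{st},\kappa}\le C\rho_{st}^\kappa$. The same argument with the weight $(\eta\otimes\eta)\phi_{\theta_{st}}$ gives polynomials $Q_{st}$ of degree less than $\kappa$, with coefficients at most $C\rho_{st}^\kappa$, such that
\[
G_{st}=g_sg_t-\chi_{st},\qquad\chi_{st}=(\eta\otimes\eta)Q_{st},
\]
has rank at least $\kappa$ under $\theta_{st}$. The function $\chi_{st}$ and its first two derivatives are bounded by $C\rho_{st}^\kappa$. Define
\[
U_2^*=\sum_sD_s(g_s\xi_s),\qquad U_3^*=\frac12\sum_{s,t}(NBN)_{st}D_sD_tG_{st},\qquad U^*=U_1+U_2^*+U_3^* .
\]
The function $g_s-1$ vanishes when $x_s$ is near a half-integer, so $\partial_s((g_s-1)\xi_sp)$ has integral zero over every cell of $\R^n$. Similarly, each of the three terms of
\[
G_{st}-1=(g_s-1)g_t+(g_t-1)-\chi_{st}
\]
vanishes near all half-integer values of one of the coordinates $x_s,x_t$. Integrating first in that coordinate shows that $\partial_s\partial_t((G_{st}-1)p)$ has integral zero over every cell. This includes the case $s=t$. Hence $\E[U^*\mid Y]=\E[U\mid Y]$.

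\medskip\noindent{\bf The norm of $U_2^*$.}
Apply (\ref{eq:div1}) with $F=g_s\xi_s$ and $G=g_u\xi_u$. The first term is at most $C\rho_{su}^q\|\xi_s\|\|\xi_u\|$ in absolute value, by Lemma~\ref{lem:cov}(i). The derivative $\partial_u\xi_s$ is a constant, and $|\partial_u\xi_s|=|\E[\xi_s\zeta_u]|\le\sqrt M\|\xi_s\|$. For $u\ne s$ the second term equals $\partial_u\xi_s\,\partial_s\xi_u\,\E[g_sg_u]$ and therefore obeys the same bound as the first. For $u=s$ it is at most $C\|\xi_s\|^2$. Schur's test and (\ref{eq:sizes}) give $\|U_2^*\|\le C\Delta_0$.

\medskip\noindent{\bf The norm of $U_3^*$.}
Fix $(s,t)$ and apply (\ref{eq:div2}) with $F=G_{st}$ and $G=G_{uv}$. We show that the absolute values have a bounded sum over $(u,v)$. For the terms containing $\E[FG]$ this is Lemma~\ref{lem:cov}(ii). The terms containing derivatives vanish if $u,v\notin\{s,t\}$. They are bounded for the at most four pairs with $u,v\in\{s,t\}$.

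In the remaining case we may suppose, by symmetry, that $u\notin\{s,t\}$ and $v\in\{s,t\}$. Then $\partial_uF=0$, and each nonzero derivative term is an entry of $\Lambda$ times
\[
\E\big[\partial_vF\,(g_u\,\partial_vg_v-\partial_v\chi_{uv})\big].
\]
By (\ref{eq:geb}) with $\mathcal I=\{u\}$ and $\mathcal J=\{s,t\}$, and by the bound on $\partial_v\chi_{uv}$, this is at most $C\max(\rho_{us},\rho_{ut})^\kappa$ in absolute value. The sum over $u$ is bounded. Schur's test and (\ref{eq:sizes}) give $\|U_3^*\|\le C\Delta_0$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}(ii)}]
By (\ref{eq:gauss}) it suffices to show that $\Hel(P_\rd,P'_\rd)\le C\Delta$ when $\Delta\le1$. Both assumptions define convex sets of $(\mu,\Sigma)$, so they hold for $\mathcal N(\mu+zb,\Sigma+zB)$, $0\le z\le1$. Moreover $\Sigma+zB+\Id=\Gamma+(z-\frac12)B\ge\Gamma/2$. Thus $\Delta_0\le2\Delta$ at each point of the segment, and Proposition~\ref{prop:upper} bounds the Fisher information there by $C\Delta^2$. If $p_y(z)$ are the cell probabilities, Minkowski's inequality gives
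\[
\Hel(P_\rd,P'_\rd)\le\frac12\int_0^1\Big(\sum_y\frac{(\partial_zp_y(z))^2}{p_y(z)}\Big)^{1/2}dz\le C\Delta .\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:corr}}]
Fix an integer $q>1/\alpha$ and enlarge $M$ so that Assumption~\ref{A1} holds. Put $\rho_\ell=M(1+|\ell|)^{-\alpha}$ and $\theta_\ell=\theta_{t,t+\ell}$. Thus $\theta_0\in\Theta_1$ is the marginal law and $\theta_\ell\in\Theta_2$ for $\ell\ge1$.

\medskip\noindent{\bf Preliminary estimates.}
For $0\le\ell\le n^{\alpha/4}$, compute the empirical cell frequencies of $(X_t,X_{t+\ell})$, $1\le t\le n-\ell$. Let $\widehat\theta_\ell\in\Theta_d$ minimize the $\ell^2$ distance between these frequencies and the cell probabilities. The variances of the indicators of the cells sum to at most one. So, by (\ref{eq:geb}) with $k=1$, the mean squared $\ell^2$ error of the frequencies is at most
\[
Cn^{-2}\sum_{s,t\le n}(\rho_{t-s}+\rho_{t-s+\ell}+\rho_{t-s-\ell})\le Cn^{-\alpha}.
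\]
Let $\Omega_n$ be the event that the error is at most $n^{-\alpha/4}$ for all these lags. By Markov's inequality and a union bound, its complement has probability at most $Cn^{-\alpha/4}$. For $\ell>n^{\alpha/4}$ let $\widehat\theta_\ell$ be the product law $\widehat\theta_0\otimes\widehat\theta_0$. Lemma~\ref{lem:cells}(iii) and the decay of $\gamma$ give $\varepsilon>0$, depending only on $\alpha$ and $M$, such that on $\Omega_n$
\begin{equation}\label{eq:pilot}
|\widehat\theta_\ell-\theta_\ell|\le Cn^{-\varepsilon}\qquad(0\le\ell<n).
\end{equation}

\medskip\noindent{\bf The construction.}
Fix an integer $j\ge\max(\kappa,3/\varepsilon)$, and put $k_2=\kappa+2j$ and $k_1=k_2+2j$. Denoting the identity function by $x$, define
\begin{equation}\label{eq:construct}
\widehat\psi=S_{\widehat\theta_0,k_1}x,\qquad\widehat r=\widehat\psi-x,\qquad
\widehat\chi_\ell=S_{\widehat\theta_\ell,k_2}(\widehat r\otimes\widehat r),
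\end{equation}
and
\begin{equation}\label{eq:construct2}
\widehat\psi_t=\widehat\psi(Y_t),\qquad
\widehat\Psi_{st}=\widehat\Psi_{ts}=\widehat\psi(Y_s)\widehat\psi(Y_t)-\widehat\chi_{t-s}(Y_s,Y_t)\quad(s\le t).
\end{equation}
Let $A'_{st}=2A_{st}$ for $s<t$ and $A'_{tt}=A_{tt}$. As in (\ref{eq:decomp}),
\begin{equation}\label{eq:decomp2}
\widehat T-T(X)=\sum_t\widehat r(X_t)\,\partial_tT(X)+\sum_{s\le t}A'_{st}\,(\widehat r\otimes\widehat r-\widehat\chi_{t-s})(X_s,X_t).
\end{equation}
The functions in (\ref{eq:construct}) depend on the sample. We will express them, up to negligible errors, as combinations of nonrandom functions with bounded random coefficients. In the next step we fix a sample in $\Omega_n$, and all moments are ordinary integrals of the resulting functions. All step functions below are supported on fixed finite sets of cells.

\medskip\noindent{\bf Passing to the true law.}
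By Lemma~\ref{lem:taylor} and (\ref{eq:pilot}), $[\widehat r\,]_{\theta_0,k_2}\le Cn^{-3}$. Hence $r^*=\widehat r-S_{\theta_0,k_2}\widehat r$ has rank at least $k_2\ge3\kappa$ under $\theta_0$, and $\|r^*-\widehat r\|_\infty\le Cn^{-3}$. Put $\chi^*_\ell=S_{\theta_\ell,\kappa}(r^*\otimes r^*)$. By (\ref{eq:prod}), $\|\chi_\ell^*\|_\infty\le C\rho_\ell^\kappa$.

For $\ell\ge1$, the function $\widehat r\otimes\widehat r$ has rank at least $k_1$ under $\widehat\theta_0\otimes\widehat\theta_0$, which is within $C(\rho_\ell+n^{-\varepsilon})$ of $\widehat\theta_\ell$. Lemma~\ref{lem:taylor} gives $\|\widehat\chi_\ell\|_\infty\le C(\rho_\ell^\kappa+n^{-3})$. This bound is trivial for $\ell=0$. Next write
\[
\widehat\chi_\ell-\chi_\ell^*=(\widehat\chi_\ell-\widehat r\otimes\widehat r)+(\widehat r\otimes\widehat r-r^*\otimes r^*)+(r^*\otimes r^*-\chi^*_\ell).
\]
The seminorm $[\,\cdot\,]_{\theta_\ell,\kappa}$ of the first term is at most $Cn^{-3}$ by Lemma~\ref{lem:taylor} and (\ref{eq:pilot}). That of the second is at most $Cn^{-3}$, and that of the third is zero. Subtracting $S_{\theta_\ell,\kappa}(\widehat\chi_\ell-\chi_\ell^*)$, we obtain a step function $w_\ell$ of rank at least $\kappa$ under $\theta_\ell$ with
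\[
\|\widehat\chi_\ell-\chi_\ell^*-w_\ell\|_\infty\le Cn^{-3},\qquad\|w_\ell\|_\infty\le C(\rho_\ell^\kappa+n^{-3}).
\]
Replacing $\widehat r$ by $r^*$ and $\widehat\chi_\ell$ by $\chi^*_\ell+w_\ell$ changes (\ref{eq:decomp2}) by at most
\[
Cn^{-3}\Big(\sum_t|\partial_tT(X)|+\sum_{s,t}|A_{st}|(1+|X_s|+|X_t|)\Big),
\]
a random variable whose $L^2$ norm is at most $C\Err(T)$.

\medskip\noindent{\bf Expansion in nonrandom functions.}
Consider the span of $x$ and the indicators of the fixed cells, with the Euclidean norm on coefficients. Let $(e_i)$ be an orthonormal basis of its subspace of functions of rank at least $k_2$ under $\theta_0$. This basis is nonrandom and has bounded size. On $\Omega_n$ we have $r^*=\sum_ic_ie_i$ with $|c_i|\le C$. By linearity of $S_{\theta_\ell,\kappa}$, the terms involving $r^*$ and $\chi_\ell^*$ equal
\[
\sum_ic_i\sum_te_i(X_t)\,\partial_tT(X)+\sum_{i,i'}c_ic_{i'}\sum_{s\le t}A'_{st}R^{ii'}_{st},\qquad
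R^{ii'}_{st}=e_i\otimes e_{i'}-S_{\theta_{t-s},\kappa}(e_i\otimes e_{i'}).
\]
By (\ref{eq:prod}) and (\ref{eq:schur}), each inner sum has $L^2$ norm at most $C\Err(T)$.

In the same way, expand $w_\ell$ in a nonrandom orthonormal basis of the step functions on the fixed cells that have rank at least $\kappa$ under $\theta_\ell$. On $\Omega_n$ the coefficients are at most $C(\rho_\ell^\kappa+n^{-3})$. For each basis function $e$, (\ref{eq:geb}) and Schur's test give
\[
\Big\|\sum_sA'_{s,s+\ell}\,e(X_s,X_{s+\ell})\Big\|^2\le C\sum_sA_{s,s+\ell}^2,
\]
uniformly in $\ell$. The terms involving the $w_\ell$, multiplied by $1_{\Omega_n}$, therefore have total $L^2$ norm at most
\[
C\sum_{\ell=0}^{n-1}(\rho_\ell^\kappa+n^{-3})\Big(\sum_sA_{s,s+\ell}^2\Big)^{1/2}\le C\|A\|_F\le C\Err(T).\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{estimation}}\label{app:C}

Constants may now also depend on the quantities in (\ref{eq:lm}) or on the class $\mathcal F$. If $V$ is a nonnegative quadratic form in centered Gaussian variables with $\E V>0$, diagonalization gives $\E e^{-zV}\le(1+2z\E V)^{-1/2}$ for $z>0$. Taking $z=1/(\epsilon\E V)$ we get
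\begin{equation}\label{eq:small}
\mathbb P(V\le\epsilon\,\E V)\le2\sqrt\epsilon .
\end{equation}
We denote by $K_n(\omega)=(2\pi n)^{-1}|\sum_{t=1}^ne^{it\omega}|^2$ the Fej\'er kernel. It has integral one and is at most $C\min(n,n^{-1}\omega^{-2})$ on $[-\pi,\pi]$.

\begin{proof}[{\bf Proof of Corollary~\ref{cor:LW}}]
For $1\le j<n/2$ we have $I_j=(4\pi)^{-1}|\Pi_jX|^2$, where the $\Pi_j$ are mutually orthogonal projections of rank two that annihilate constant vectors. Hence
\begin{equation}\label{eq:errper}
\Err\Big(\sum_jw_jI_j\Big)^2\le C\sum_jw_j^2(1+\E I_j).
\end{equation}
Also $\E I_j=(K_n*f)(\omega_j)$ is of order $\omega_j^{1-2H}$, uniformly in $j$. For the lower bound, integrate over $|\omega-\omega_j|\le\pi/n$. For the upper bound, use $f\le C\omega_j^{1-2H}$ on $|\omega|\ge\omega_j/2$, and $K_n(\omega_j-\omega)\le C/(n\omega_j^2)$ on $|\omega|<\omega_j/2$.

Put $f_m=(m/n)^{1-2H}$. We have $\nu_j=\log(j/m)+c_m$ with $0\le c_m\le1$ and $c_m\to1$. Let $\widehat U$ be the corrected objective function and $R=\widehat U-U$. For $i=1,2$ and $h\in[1/2,1]$, Theorem~\ref{thm:corr} and (\ref{eq:errper}) give
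\[
\E\big[R^{(i)}(h)^21_{\Omega_n}\big]\le\frac{Cf_m}{m^2}\sum_{j=1}^m\Big(1+\log\frac mj\Big)^4\Big(\frac jm\Big)^{1-2H}\le\frac{Cf_m}m .
\]
Since $\sup|R'|\le|R'(1)|+\int_{1/2}^1|R''|$, it follows that $\sup|R'|=O_P((f_m/m)^{1/2})$.

For large $m$ we have $\nu_j\ge1/4$ when $j\ge m/2$. Thus, on $[1/2,1]$,
\[
U''(h)\ge V:=\frac1{4m}\sum_{m/2\le j\le m}I_j ,
\]
and $1/V=O_P(1/f_m)$ by (\ref{eq:small}). Let $e=\widehat H^c-\widehat H^X$. The first order conditions for a minimum on an interval are $\widehat U'(\widehat H^c)e\le0\le U'(\widehat H^X)e$. They imply
\[
Ve^2\le\big(U'(\widehat H^c)-U'(\widehat H^X)\big)e\le|e|\sup|R'| .
\]
Therefore $e=O_P((mf_m)^{-1/2})$, which is the claim.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:DFA}}]
Let $n_m=\lfloor n/m\rfloor$. The matrix $A$ of $F^2(m)$ is block diagonal, with $n_m$ blocks equal to $A_0/n_m$ and zeros elsewhere. Here $A_0=m^{-1}S^\top(\Id-\Pi)S$, where $S$ is the $m\times m$ matrix of partial sums and $\Pi$ is the projection on affine sequences. We have $A_0\ge0$ and $\tr A_0\le m$, and $A_0$ annihilates constant vectors. Hence $\|A\|_F^2\le m^2/n_m$ and $|AX|^2\le(m/n_m)F^2(m)$.

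For fGn, $\E F^2(m)$ is asymptotic to a positive multiple of $m^{2H}$ (Bardet and Kammoun (2008), Property 3.1). By (\ref{eq:lm}), $f$ lies between two multiples of the spectral density of fGn, so $\E F^2(m)$ is of order $m^{2H}$ here too. Thus $\Err(F^2(m))^2\le Cm^{2H+2}/n$. Theorem~\ref{thm:corr} gives $\widehat F^2(m)-F^2(m)=O_P(m^{H+1}n^{-1/2})$, and (\ref{eq:small}) gives $1/F^2(m)=O_P(m^{-2H})$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:minimax}}]
Uniformly over $\mathcal F$, the density $f$ is of order $|\omega|^{1-2H}$ and $|f'(\omega)|\le C|\omega|^{-2H}$. So $\int1/f\le C$, and Assumption~\ref{A2} holds by (\ref{eq:toep}). With $\bar H=\max(H_1,3/4)$, integration by parts gives, for $k\ge1$,
\[
|\gamma(k)|\le2\int_0^{1/k}f+\frac2k\Big(f(1/k)+\int_{1/k}^\pi|f'|\Big)\le Ck^{2\bar H-2}.
\]
All three assumptions therefore hold on $\mathcal F$ with common constants. Put
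\[
\tau=\max(0,1-2H_0),\qquad\lambda=n^{-1/(2\beta+1+2\tau)},
\]
so that $\epsilon_n=\lambda^\beta$.

\medskip\noindent{\bf Part (i).}
We compare generalized quadratic variations at two scales, as in Istas and Lang (1997). Apply to $X$ the filter with transfer function $m^{-2}(1-z^m)^4/(1-z)^2$. This is a polynomial of degree $4m-2$ that vanishes at $z=1$. Let $V_m(X)$ be the mean square of the $n-4m+2$ available outputs, where $m\le n/8$. On $[-\pi,\pi]$ the squared gain is
\[
G_m(\omega)=g(m\omega)(1+O(\omega^2)),\qquad g(x)=2^8x^{-4}\sin^8(x/2)\le C\min(x^4,x^{-4}).
\]
We have $e^{u(\omega)}=e^{u(0)}(1+O(\omega^\beta))$, and $\int_0^\infty g(x)x^{1-2H+\beta}dx\le C$ because $\beta\le2$ and $H\ge H_0>0$. Hence, uniformly over $\mathcal F$,
\begin{equation}\label{eq:meanV}
\E V_m(X)=\int_{-\pi}^\pi G_mf=2e^{u(0)}m^{2H-2}\Big(\int_0^\infty g(x)x^{1-2H}dx+O(m^{-\beta})\Big).
\end{equation}
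The last integral is bounded away from zero. By the Gaussian fourth moment formula and Parseval's identity,
\[
\Var V_m(X+Z)\le\frac Cn\int_{-\pi}^\pi G_m^2\Big(f+\frac1{2\pi}\Big)^2\le\frac{C(m^{4H-2}+1)}{nm}\le C\,\frac{m^{1+2\tau}}n\,m^{4H-4}.
\]
By Theorem~\ref{thm:corr} and (\ref{eq:err}), the same bound holds for $\E[(\widehat V_m-\E V_m(X))^21_{\Omega_n}]$.

Take $m=\lceil1/\lambda\rceil$. Then $m^{-\beta}$ and $(m^{1+2\tau}/n)^{1/2}$ are both $O(\epsilon_n)$. So $\widehat V_m$ and $\widehat V_{2m}$ equal the corresponding leading terms of (\ref{eq:meanV}) up to factors $1+O_P(\epsilon_n)$, uniformly over $\mathcal F$. The estimator
\[
\widehat H_n=1+\tfrac12\log_2(\widehat V_{2m}/\widehat V_m),
\]
set to $H_0$ unless both statistics are positive, has the required property. For the observation $X+Z$, replace $\widehat V_m$ by $V_m(X+Z)$ minus the trace of its matrix.

\medskip\noindent{\bf Part (ii).}
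We use two spectral densities that agree away from the origin, as in Giraitis, Robinson and Samarov (1997). Let $\eta=c_0\lambda^\beta$ with $0<c_0\le L/2$, take zero means, and put
\[
f_0(\omega)=|\omega|^{1-2H_0},\qquad f_1(\omega)=|\omega|^{1-2(H_0+\eta)}\max(\lambda,|\omega|)^{2\eta}.
\]
For $f_1$ we have $u(\omega)=2\eta\log\max(\lambda,\omega)$, so $|u'(\omega)|\le L\omega^{\beta-1}$ and $u(0)\to0$. For large $n$ both processes belong to $\mathcal F$, and their Hurst exponents differ by $\eta$. The function $w=f_1/f_0-1$ vanishes for $|\omega|>\lambda$. Elsewhere it satisfies $0\le w\le2\eta(\lambda/|\omega|)^{2\eta}\log(\lambda/|\omega|)$. So, for each fixed $s>-1$ and all large $n$,
\begin{equation}\label{eq:w}
\int w^2|\omega|^s\,d\omega\le C\eta^2\lambda^{1+s}.
\end{equation}
Here $B=\mathsf T_n(f_0w)$. If $H_0\le1/2$, we use $\Gamma\ge\Id$, Parseval's identity and (\ref{eq:w}) to get
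\[
\Delta^2\le\|B\|_F^2\le2\pi n\int f_0^2w^2\le Cn\eta^2\lambda^{1+2\tau}=Cc_0^2 .
\]

If $H_0>1/2$, we use $\Gamma\ge\Sigma=\mathsf T_n(f_0)$, so that $\Delta\le\|\Sigma^{-1/2}B\Sigma^{-1/2}\|_F$. This matrix represents multiplication by $w$ in $L^2(f_0)$, compressed to the span of $e^{i\omega},\dots,e^{in\omega}$. The square of a compression is at most the compression of the square. With (\ref{eq:toep}) this gives
\[
\Delta^2\le\tr\big(\Sigma^{-1}\mathsf T_n(f_0w^2)\big)\le(2\pi)^{-2}\tr\big(\mathsf T_n(1/f_0)\mathsf T_n(f_0w^2)\big)=\frac n{2\pi}\int f_0w^2\,\big(K_n*(1/f_0)\big).
\]
The function $1/f_0=|\omega|^{2H_0-1}$ is subadditive on the circle, so $K_n*(1/f_0)\le1/f_0+Cn^{1-2H_0}$. By (\ref{eq:w}) and $n\lambda\ge1$,
\[
\Delta^2\le Cn\eta^2\lambda\big(1+(n\lambda)^{1-2H_0}\big)\le Cc_0^2 .
\]

In both cases, Theorem~\ref{thm:main}(ii) and (\ref{eq:gauss}) show that for small $c_0$ the two rounded laws, and also the two noisy laws, are at Hellinger distance at most $1/2$. Their total variation distance is then at most $1/2$, and the two errors of any test sum to at least $1/2$. Consequently every estimator misses $H$ by at least $\eta/2=c_0\epsilon_n/2$, with probability at least $1/4$, under one of the two laws.
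\end{proof}

\end{document}
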